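# Generalized Descent for Robust Phase Retrieval with Linearly Many Gaussian Measurements: A Threshold at δ = 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized descent methods converge linearly near the solutions of phase retrieval with the loss $|\cdot|^\delta$, $1<\delta<2$. We determine, for every $\delta\ne4/3$, whether this local guarantee can be made global. The $m$ measurements are real, Gaussian and noiseless, and the ratio $\alpha=m/n$ exceeds a constant depending on $\delta$. All results hold with probability tending to one as the dimension $n$ grows.

For $\delta>4/3$ there is no spurious local minimizer, although the Hessian is unbounded. The Armijo variant of generalized gradient descent then recovers the signal from almost every initial point, at an eventually linear rate. For $\delta<4/3$ and fixed $\alpha$, there are $\alpha^{(\Sigma+o(1))n}$ spurious local minimizers, where $\Sigma=(4-3\delta)/(4-2\delta)$ and $o(1)\to0$ as $\alpha\to\infty$. Exponentially many of them lie in wells whose radius and depth do not shrink with the dimension.

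**Keywords** Generalized descent methods · Kurdyka–Łojasiewicz functions · Phase retrieval · Spurious local minimizers · Sample complexity

## 1 Introduction

We study the phase retrieval problem
$$\min_{x\in\mathbb R^n}\ f(x):=\frac1{\delta m}\sum_{i=1}^m\big|\langle a_i,x\rangle^2-\langle a_i,x^*\rangle^2\big|^\delta \tag{1}$$
in the following setting.

**Assumption 1 (Measurement model).**

(a) The exponent $\delta\in(1,2)$ is fixed, and $x^*$ is a deterministic unit vector.

(b) The vectors $a_1,\dots,a_m$ are independent with law $\mathcal N(0,I_n)$.

Problem (1) is the leading nonconvex example for the generalized descent algorithm (DEAL) of Ahookhosh, Ghaderi, Kabgani and Rahimi [1]. A DEAL sequence satisfies
$$f(x^{k+1})\le f(x^k)-\rho\|\nabla f(x^k)\|^\theta, \tag{2}$$
which gives a linear rate when the Kurdyka–Łojasiewicz (KL) exponent is $1/\theta$. On (1), the Armijo variant DEAL-A achieves $\theta=\delta/(\delta-1)$, and the KL exponent at $x^*$ is $1/\theta$ [1, Proposition 5.1]. The exponents match for every $\delta$. However, the KL inequality is local, and the experiments in [1], which use $\delta=3/2$, start near $x^*$. We ask when the guarantee extends to almost every initial point with $m$ proportional to $n$.

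The obstacle is the presence of *spurious* local minimizers, meaning local minimizers other than $\pm x^*$. For $\delta=2$, Sun, Qu and Wright [17] excluded them with $m\ge Cn\log^3n$ complex measurements. Cai, Huang, Li and Wang [4] did so with $m\ge Cn\log n$ real ones. The optimal order $m=O(n)$ has been reached for specially designed losses [5,13].

For $\delta=1$, Davis, Drusvyatskiy and Paquette [7] showed that stationary points accumulate near $0$, $\pm x^*$ and a sphere orthogonal to $x^*$. The closest negative result is due to Wang, Díaz and Jiang [18]. They proved that this nonsmooth loss has sharp spurious minimizers with probability bounded away from zero as the sample size grows.

These results do not decide the range $1<\delta<2$. There $f$ is continuously differentiable, so it has no sharp minimizers. Its Hessian, on the other hand, blows up along $2m$ hyperplanes, so uniform concentration of Hessians [16] is unavailable.

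A heuristic count suggests the answer. Put $\alpha=m/n$. A point within distance $s$ of about $n$ of these hyperplanes receives curvature $s^{\delta-2}/\alpha$ from them. This overcomes the negative curvature of the expected loss when $s\approx\alpha^{-1/(2-\delta)}$. The sphere of saddle points of that loss has about $s^{-n}$ cells of diameter $s$. A cell meets $n$ hyperplanes with probability $(\alpha s)^n$, and its gradient is $O(s)$ with probability $(s\sqrt\alpha)^n$. The product is $(\alpha^{3/2}s)^n$, which is large when $\delta<4/3$.

### 1.1 Contribution

Under Assumption 1, the following statements hold with probability tending to one as $n\to\infty$.

**(i) No spurious minimizers with linearly many measurements.** If $4/3<\delta<2$ and $m\ge C_\delta n$, the only local minimizers are $\pm x^*$ (Theorem 3.3). The sample size has the optimal order, without the logarithm in the least-squares bound of [4]. We use the Kac–Rice method, which was applied to empirical risks in [14,15]. The new ingredient is a determinant inequality that bounds the probability that the singular terms remove a direction of negative curvature (Lemma 3.2).

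**(ii) Exponentially many traps below the threshold.** If $1<\delta<4/3$ and $m/n$ tends to a sufficiently large constant, there are exponentially many spurious minimizers, in wells of dimension-independent radius and depth. Our lower and upper bounds on their number have the same leading exponent (Theorem 4.3). Following an idea of Frieze [8], we use concentration of measure to upgrade a second moment estimate to high probability.

**(iii) Consequences for generalized descent.** In case (i), DEAL-A with gradient directions converges to $\pm x^*$ from almost every initial point, at an eventually linear rate. In case (ii), every spurious minimizer attracts an open set, at exactly the sublinear rate allowed by [1, Theorem 3.2] (Theorem 5.1).

### 1.2 Organization

Section 2 fixes notation and collects the tools. Sections 3 and 4 prove the upper and lower bounds on the number of spurious minimizers. Section 5 applies them to DEAL-A, and Section 6 lists what remains open. Three auxiliary lemmas are proved in the Appendix.

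## 2 Preliminaries

Let $A$ be the matrix with rows $a_i^\top$, and let $N$ be the number of spurious local minimizers of $f$. Set
$$\alpha=\frac mn,\qquad L=\log\alpha,\qquad \kappa=\frac1{2-\delta},\qquad \Sigma=\frac32-\kappa=\frac{4-3\delta}{4-2\delta}.$$
Positive constants $c,C$ may depend on $\delta$ and on the auxiliary parameters $p,\eta$, but not on $n$ or $\alpha$. We always take $\alpha$ larger than such a constant. We write $X\lesssim Y$ for $X\le L^CY$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$. In Sections 2 and 3 this convergence is uniform in $\alpha$.

**Fact 2.1 (Probabilistic tools).**

(a) [6] The singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

(b) [3] If the $X_i$ are independent and $\sum_i\mathbb E|X_i|^j\le j!\,b^2M^{j-2}/2$ for all $j\ge2$, then $|\sum_i(X_i-\mathbb EX_i)|\le b\sqrt{2t}+Mt$ with probability at least $1-2e^{-t}$.

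(c) [10] For each $l\ge1$ there is $C_l$ such that $\|P\|_{L^l}\le C_l^k\|P\|_{L^1}$ for every polynomial $P$ of degree at most $k$ in Gaussian variables.

(d) [11] If a Borel set has standard Gaussian measure $b>0$, the points at distance more than $t$ from it have measure at most $b^{-1}e^{-t^2/4}$.

### 2.1 The Empirical and Population Losses

Given $x$, put $u_i=\langle a_i,x\rangle$ and $v_i=\langle a_i,x^*\rangle$. We drop the index for a generic sample. The first two derivatives in $u$ of $\ell(u,v)=|u^2-v^2|^\delta/\delta$ are
$$g=2u\operatorname{sign}(u^2-v^2)|u^2-v^2|^{\delta-1},\qquad h=2|u^2-v^2|^{\delta-2}\big((2\delta-1)u^2-v^2\big). \tag{3}$$
Thus $\nabla f=\frac1m\sum g_ia_i$. Away from the *kinks*, which are the hyperplanes $u_i=\pm v_i$, we have $\nabla^2f=\frac1m\sum h_ia_ia_i^\top$. The function $g$ is locally absolutely continuous in $u$, and (3) gives
$$|g|\le C(|u|+|v|)^{2\delta-1},\qquad ug\ge|u|^{2\delta}-C|v|^{2\delta}, \tag{4}$$
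$$|h|\le6(|u|+|v|)^\delta\,\big||u|-|v|\big|^{\delta-2},\qquad h\ge-2|v|^{2\delta-2}\mathbf 1_{|u|<|v|}. \tag{5}$$

Write $x=tx^*+\varrho\omega$ with a unit vector $\omega\perp x^*$. The population loss is $F(x):=\mathbb Ef(x)=\Phi(t,\varrho)$, where $\Phi$ is even in each variable and does not depend on $n$. Set $\mu(t,\varrho)=\mathbb Eh$.

**Lemma 2.2 (Population landscape).** Away from $\pm x^*$, the function $F$ is $\mathcal C^2$. In an orthonormal basis starting with $x^*,\omega$,
$$\nabla^2F=\mathbb E[h\,aa^\top]=\operatorname{diag}(\nabla^2\Phi,\mu I_{n-2}),\qquad \Phi_\varrho=\varrho\mu.$$
The critical points of $\Phi$ are $(0,0)$, $(\pm1,0)$ and $(0,\pm\varrho_0)$ for some $\varrho_0>0$. Moreover, $\mu(0,0)<0$ and $\Phi_{tt}(0,\varrho_0)<0$. The derivative $\Phi_\varrho(0,\cdot)$ is negative on $(0,\varrho_0)$ and positive on $(\varrho_0,\infty)$.

**Lemma 2.3 (Nondegeneracy).** Let $m\ge4n$. Almost surely, $\pm x^*$ are the only global minimizers of $f$, and every other critical point lies off the kinks and has an invertible Hessian.

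Fact 2.1(a), union bounds and Chebyshev's inequality show that w.h.p.
$$\begin{gathered}\tfrac12\sqrt m\,\|w\|\le\|Aw\|\le2\sqrt m\,\|w\|\quad\text{for all }w,\qquad \max_{|J|\le n}\|A_J\|\le C\sqrt{nL},\\ \frac1m\sum_ie^{v_i^2/8}\le2,\qquad \min_i|v_i|\ge m^{-2},\end{gathered} \tag{6}$$
where $A_J$ consists of the rows indexed by $J$.

**Lemma 2.4 (Uniform concentration after truncation).** Fix constants $R,C_0$ and a set $X\subseteq B(0;R)$. Suppose that $|\varphi|\le M$ with $M\ge1$, that $\mathbb E\varphi(u,v)^2\le b^2$ for all $x\in X$, and that
$$|\varphi(u,v)-\varphi(u',v)|\le\alpha^{C_0}|u-u'|^{\delta-1}.$$
Then w.h.p., for all $x\in X$, both $\frac1m\sum\varphi(u_i,v_i)$ and $\frac1m\sum\varphi(u_i,v_i)a_ia_i^\top$ differ from their expectations by $\lesssim b/\sqrt\alpha+M/\alpha$. The second difference is measured in operator norm.

## 3 Spurious Minimizers: Upper Bound

Call $(u,v)$ *singular* if $\big||u|-|v|\big|<1/\alpha$ or $|u|+|v|>L$. Let $S=S(x)$ be the set of singular indices, and put $y_i=|h_i|/m$. The next lemma separates their contribution from the rest of the Hessian.

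**Lemma 3.1 (Localization).** There are constants $R,\varepsilon_0,c_0>0$ and a number $\lambda=L^C\alpha^{-\min\{\delta-1,\,1/2\}}$ for which the following assertions hold w.h.p.

(a) If $\|x-x^*\|\le\varepsilon_0$, then $\langle\nabla f(x),x-x^*\rangle\ge c\|x-x^*\|^\delta$, and likewise at $-x^*$. All critical points other than $\pm x^*$ belong to
$$\mathcal K=\{x:\|x\|<R,\ \|x-x^*\|>\varepsilon_0,\ \|x+x^*\|>\varepsilon_0\}.$$

(b) For $x\in\mathcal K$, we have $|S|\lesssim n$, and at least $m/2$ indices outside $S$ satisfy $|g_i|\ge c\|x\|$. Off the kinks,
$$\nabla^2f(x)\preceq\nabla^2F(x)+\lambda I+\sum_{i\in S}y_ia_ia_i^\top. \tag{7}$$

(c) Every spurious local minimizer belongs to the deterministic open set
$$\mathcal D=\{x\in\mathcal K:\ \|x\|>m^{-3},\ \mu<\lambda,\ \min\{\mu,\Phi_{tt}\}<-c_0\}.$$

*Proof.* We work on the event (6). Apply Lemma 2.4 on the unit sphere to a Lipschitz minorant of the indicator of $\{1/20\le|u|\le3\}$. It gives
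$$\#\{i:\ 1/20\le|\langle a_i,w\rangle|\le3\}\ge0.9m\quad\text{for every unit vector }w. \tag{8}$$

(a) Let $r=\|x-x^*\|>0$ be small. The inner product is the average of the terms
$$(u_i-v_i)g_i=2|u_i-v_i|^\delta\,u_i\operatorname{sign}(u_i+v_i)|u_i+v_i|^{\delta-1}.$$
By (8) for $x^*$ and $(x-x^*)/r$, at least $0.8m$ of them exceed $cr^\delta$.

A term is negative only if $u_i$ lies between $0$ and $-v_i$. Then $|v_i|\le|u_i-v_i|\le2|v_i|$, so its absolute value is at most $C|u_i-v_i|^{\delta'}|v_i|^{2\delta-\delta'}$, where $\delta'=1+\delta/2\in(\delta,2)$. By Hölder's inequality and (6), the negative terms contribute at least $-Cr^{\delta'}$ to the average. This proves the first claim for small $\varepsilon_0$.

At a critical point, $\sum u_ig_i=0$. Hence (4) and (6) give
$$\frac1m\sum_i|u_i|^{2\delta}\le C, \tag{9}$$
and therefore $\|x\|<R$ for a suitable $R$.

(b) For $x\in\mathcal K$, the Gaussian variables $u\pm v$ have variances bounded above and below. For $0\le p<\kappa$ and every unit vector $w$, (5) yields
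$$\mathbb E\big[|h|^p(1+\langle a,w\rangle^2)\mathbf 1_{\rm singular}\big]\le C\alpha^{p(2-\delta)-1}. \tag{10}$$
Indeed, on $\{|u\pm v|<1/\alpha\}$ we condition on $u\pm v$ and integrate. On $\{|u|+|v|>L\}$, which has probability at most $Ce^{-cL^2}$, we use Hölder's inequality. The estimate remains valid if either threshold is changed by a factor of two. Lemma 2.4, applied to a Lipschitz majorant of $\mathbf 1_{\rm singular}$, now gives $|S|\lesssim n$.

By (8) in the directions of $x$, $x^*$ and $x\pm x^*$, at least $0.6m$ indices satisfy
$$|u_i|\ge\|x\|/20,\qquad |u_i|+|v_i|\le C,\qquad |u_i\pm v_i|\ge c.$$
These indices lie outside $S$ and have $|g_i|\ge c\|x\|$.

Let $\zeta:\mathbb R^2\to[0,1]$ be a $C\alpha$-Lipschitz cutoff that equals one at nonsingular pairs and vanishes if $\big||u|-|v|\big|<1/(2\alpha)$ or $|u|+|v|>2L$. By (5), we have $|\zeta h|\lesssim\alpha^{2-\delta}$ and $\mathbb E(\zeta h)^2\lesssim1+\alpha^{3-2\delta}$. Lemma 2.4 and (10) with $p=1$ give
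$$\Big\|\frac1m\sum_i\zeta_ih_ia_ia_i^\top-\nabla^2F(x)\Big\|\lesssim\alpha^{-1/2}+\alpha^{1-\delta},$$
which implies (7).

(c) If $\|x\|\le m^{-3}$, then $|u_i|\le|v_i|/2$ for all $i$. All $h_i$ are then negative, so $x$ is not a local minimizer.

Let $x\in\mathcal K$ be critical. We use the equations $\sum u_ig_i=0$ and $\sum v_ig_i=0$. As in [4], the first is used in one direction only. Multiply $ug$ and $vg$ by a Lipschitz cutoff that equals one for $|u|+|v|\le L$ and zero for $|u|+|v|\ge2L$. By Lemma 2.4, the truncated averages are within $\lesssim\alpha^{-1/2}$ of $t\Phi_t+\varrho^2\mu$ and $\Phi_t$, respectively.

The discarded terms have indices in $S$, and $\frac1m\sum_S|v_i|^{2\delta}\lesssim1/\alpha$ by (b) and (6). In the first equation we bound these terms from below by (4). In the second, (4), (9) and Hölder's inequality bound their contribution by $\lesssim\alpha^{-1/(2\delta)}$. Thus
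$$t\Phi_t+\varrho^2\mu\lesssim\alpha^{-1/2},\qquad|\Phi_t|\lesssim\alpha^{-1/4}. \tag{11}$$

By Lemma 2.2, at a point other than $(\pm1,0)$ with $\Phi_t=0$ and $\varrho^2\mu\le0$, either $\mu<0$ or $(t,|\varrho|)=(0,\varrho_0)$. Fix a small disc around $(0,\varrho_0)$ on which $\Phi_{tt}<-c$. By compactness in the $(t,\varrho)$-plane, (11) implies for large $\alpha$ that either $\mu<-c_0$ or $(t,|\varrho|)$ lies in this disc. In the disc, evenness gives $|\Phi_t|\ge c|t|$. Then (11) yields $\mu\lesssim\alpha^{-1/2}$, and we enlarge the constant in $\lambda$ if necessary. ∎

By (7), a point of $\mathcal D$ can be a local minimizer only if the singular terms remove every direction of negative curvature. The following inequality measures the cost of this event.

**Lemma 3.2 (Determinant inequality).** Let $Y$ be a positive definite $k\times k$ matrix, $z\in\mathbb R^k\setminus\{0\}$ and $\lambda>0$. Let $G$ be a standard Gaussian $k\times d$ matrix, and set
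$$\gamma=\min_{w\in\mathbb R^d}\big\{(z+Gw)^\top Y(z+Gw)+\lambda\|w\|^2\big\}.$$
There are independent standard normal variables $\xi_1,\dots,\xi_d$, which are functions of $G$, such that
$$\prod_{j=1}^d\xi_j^2\le\Big(\frac{\|z\|^2}{d\gamma}\Big)^d\det(\lambda I+G^\top YG).$$

*Proof.* Let $G_j$ be the columns of $G$, and define
$$R_j=\Big(Y^{-1}+\lambda^{-1}\sum_{l\le j}G_lG_l^\top\Big)^{-1},\qquad\gamma_j=z^\top R_jz,\qquad\Delta_j=\lambda+G_j^\top R_{j-1}G_j.$$
The Woodbury identity gives $\gamma=\gamma_d$. The matrix determinant lemma gives $\prod_j\Delta_j=\det(\lambda I+G^\top YG)$.

Put $\xi_j=\langle G_j,R_{j-1}z\rangle/\|R_{j-1}z\|$. Given the preceding columns, $\xi_j$ is standard normal, so these variables are independent. The Sherman–Morrison formula and the Cauchy–Schwarz inequality give
$$\gamma_{j-1}-\gamma_j=\frac{\xi_j^2\|R_{j-1}z\|^2}{\Delta_j}\ge\frac{\xi_j^2\gamma_{j-1}^2}{\|z\|^2\Delta_j}.$$
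Hence $1/\gamma_j-1/\gamma_{j-1}\ge\xi_j^2/(\|z\|^2\Delta_j)$. Summation yields $\sum_j\xi_j^2/\Delta_j\le\|z\|^2/\gamma$, and the arithmetic–geometric mean inequality finishes the proof. ∎

**Theorem 3.3 (Upper bound on the number of spurious minimizers).**

(a) If $4/3<\delta<2$, there is $\alpha_0=\alpha_0(\delta)$ such that $N=0$ w.h.p. whenever $m\ge\alpha_0n$.

(b) If $1<\delta\le4/3$ and $\eta>0$, there is $\alpha_0=\alpha_0(\delta,\eta)$ such that $N\le\alpha^{(\Sigma+\eta)n}$ w.h.p. whenever $m\ge\alpha_0n$.

*Proof.* Fix $1<p<\min\{\kappa,3/2\}$. Let $\mathcal E$ be the event on which (6) and the conclusions of Lemmas 2.3 and 3.1 hold. On $\mathcal E$, the gradient is a local diffeomorphism at each spurious minimizer. A change of variables and Fatou's lemma give
$$\mathbb E[N\mathbf 1_{\mathcal E}]\le\liminf_{\varepsilon\downarrow0}\int_{\mathcal D}\frac{\mathbb E\big[\det\nabla^2f(x)\,\mathbf 1\{\mathcal E,\ \nabla^2f(x)\succ0,\ \|\nabla f(x)\|<\varepsilon\}\big]}{\operatorname{vol}B(0;\varepsilon)}\,dx. \tag{12}$$

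*Step 1: a majorant that involves only the singular rows.* Fix $x\in\mathcal D\setminus\mathbb Rx^*$. There is a unit vector $e$ with $e^\top\nabla^2F(x)e<-c_0$ that either equals $x^*$ or is orthogonal to $x$ and $x^*$. Choose a subspace $V$ of dimension $d=n-3$ orthogonal to $x$, $x^*$ and $e$. In the splitting $V^\perp\oplus V$, we have
$$\nabla^2F(x)+\lambda I\preceq D:=\operatorname{diag}(CI_3,2\lambda I_d),\qquad C\ge1.$$
Put
$$\Delta=\det\Big(D+\sum_{i\in S}y_ia_ia_i^\top\Big),\qquad\gamma=\min_{w\in V}\Big\{\sum_{i\in S}y_i\langle a_i,e+w\rangle^2+2\lambda\|w\|^2\Big\}.$$
Suppose that $\mathcal E$ holds and $\nabla^2f(x)\succ0$. Then (7) gives $\det\nabla^2f(x)\le\Delta$. Testing (7) on $e+w$, and using (6), shows that the following event also occurs:
$$\mathcal P:\qquad|S|\lesssim n,\qquad\sum_{i\in S}\|P_{V^\perp}a_i\|^2\lesssim n,\qquad\gamma\ge c_0/2.$$
Here $P_{V^\perp}$ is the orthogonal projection. Both $\Delta$ and $\mathcal P$ depend only on $S$ and $(a_i)_{i\in S}$.

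*Step 2: the density of the gradient.* Condition on $S$ and $(a_i)_{i\in S}$. The other rows are independent. Their projections onto the plane $\Pi=\operatorname{span}(x,x^*)$ have bounded densities, and their components in $\Pi^\perp$ are independent standard Gaussians. Restrict to the event, implied by $\mathcal E$, that at least $m/2$ of these rows have $|g_i|\ge c\|x\|$.

Given the projections, the $\Pi^\perp$-component of $\nabla f(x)$ is Gaussian with density at most $(C\sqrt m/\|x\|)^{n-2}$.

On $\Pi$, the function $g$ is odd and homogeneous of degree $2\delta-1$. Where $g\ne0$, the map $a\mapsto ga$ is therefore two-to-one, with Jacobian determinant $2\delta g^2$. We integrate over one row with $|g_i|\ge c\|x\|$ and sum over its possible indices. This bounds the density of the $\Pi$-component, on our event, by $Cm^3/\|x\|^2$.

The joint density is thus at most $m^2(C\sqrt m/\|x\|)^n$. Polar coordinates give $\int_{\mathcal D}\|x\|^{-n}dx\le m(C/\sqrt n)^n$, so (12) becomes
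$$\mathbb E[N\mathbf 1_{\mathcal E}]\le m^3(C\sqrt\alpha)^n\sup_x\mathbb E[\Delta\mathbf 1_{\mathcal P}]. \tag{13}$$

*Step 3: the cost of positive curvature.* Now condition on the projections of all rows onto $V^\perp$, and assume that they satisfy the first two conditions of $\mathcal P$. The $V$-coordinates of the singular rows form a standard Gaussian matrix $G$.

Apply Lemma 3.2 with $Y=\operatorname{diag}(y_i)_{i\in S}$, $z=(\langle a_i,e\rangle)_{i\in S}$, and $2\lambda$ in place of $\lambda$. We may assume $z\ne0$, since otherwise $\mathcal P$ fails. The determinant in the lemma is at most $\Delta$, because the corresponding Schur complement dominates $I_3$. On $\mathcal P$ we obtain $\prod\xi_j^2\le L^{Cn}\Delta$, and hence
$$\Delta\mathbf 1_{\mathcal P}\le L^{Cn}\Delta^p\prod_{j=1}^d|\xi_j|^{-2(p-1)}.$$
Since $2(p-1)<1$, the product has $L^l$-norm at most $C^n$ for some $l>1$. Also, $\Delta$ is a positive polynomial of degree at most $2n$ in $G$. Hölder's inequality and Fact 2.1(c) give
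$$\mathbb E_G[\Delta\mathbf 1_{\mathcal P}]\le L^{Cn}(\mathbb E_G\Delta)^p.$$

Expand $\Delta$ by the Cauchy–Binet formula. By Hadamard's inequality for columns, a squared $j\times j$ minor of the singular rows has expectation $\lesssim n^j$. Therefore
$$\mathbb E_G\Delta\le L^{Cn}\lambda^{n-3}\sum_{J\subseteq S,\ |J|\le n}\ \prod_{i\in J}\frac{ny_i}{\lambda}.$$
The sum has at most $L^{Cn}$ terms, so its $p$th power is at most
$$L^{Cn}\prod_{i=1}^m\big(1+(ny_i/\lambda)^p\mathbf 1_{i\in S}\big).$$
These factors are independent. By (10) and $\lambda\ge\alpha^{1-\delta}$, each has expectation at most $1+C/\alpha$. Since $\lambda^{-3p}\le m^3$, (13) yields
$$\mathbb E[N\mathbf 1_{\mathcal E}]\le m^6\Big(L^C\alpha^{\frac12-p\min\{\delta-1,\,1/2\}}\Big)^n.$$

If $\delta>4/3$, the exponent of $\alpha$ is negative for $p$ close to $3/2$. If $\delta\le4/3$, it tends to $\frac12-\kappa(\delta-1)=\Sigma$ as $p\uparrow\kappa$. Markov's inequality proves both assertions. ∎

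## 4 Spurious Minimizers: Lower Bound

In this section, $1<\delta<4/3$ and $0<\eta<\Sigma/5$. The number $\alpha$ is large and fixed, and $m=\lceil\alpha n\rceil$. Constants $c_\alpha,C_\alpha$ may also depend on $\alpha$.Put $s=\alpha^{-\kappa-\eta}$ and $\tau=s\sqrt\alpha<1$. We call $x$ a *trap of depth* $b$ if
$$f(y)\ge f(x)+b\qquad\text{whenever }\|y-x\|=s.$$
We first change the law of the data so that a prescribed point becomes a trap. We then transfer the conclusion to the Gaussian law.

### 4.1 Planting a Trap

Take $x^*=e_1$ and write $A=[v\ \ B]$. Let $\varrho\in[\varrho_0/2,2\varrho_0]$ and $g_v(\xi)=g(\varrho\xi,v)$. Call $(\xi,v)$ *pinned* if
$$1\le|v|\le2\qquad\text{and}\qquad\big|\varrho|\xi|-|v|\big|\le s.$$
For $1\le|v|\le2$, let $\chi_v$ be the indicator of the pinned values of $\xi$, divided by their Gaussian measure. Thus $\chi_v\le C/s$. Define
$$\psi_v=1-p_0+p_0\chi_v,\qquad p_0=\frac{1+\eta}{\alpha\,\mathbb P(1\le|v|\le2)},$$
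and set $\psi_v=1$ for all other $v$. Each $\psi_v$ is an even probability density with respect to $\mathcal N(0,1)$, whereas $g_v$ is odd.

For independent standard normal $\xi$ and $v$,
$$\mathbb E[v\,g_v(\xi)\psi_v(\xi)]=0,\qquad\mathbb E[\xi\,g_v(\xi)\psi_v(\xi)]=\Phi_\varrho(0,\varrho)+O(1/\alpha). \tag{14}$$
By Lemma 2.2 and continuity, we can fix $\varrho$ so that the second expectation also vanishes. Put $\varsigma^2=\mathbb Eg_v(\xi)^2$.

We take the $v_i$ from one infinite Gaussian sequence and condition on a realization that satisfies the strong law for the finitely many averages used below. It suffices to prove the conclusions for each such realization.

For a unit vector $\omega\in\mathbb R^{n-1}$, identified with a vector orthogonal to $x^*$, set
$$\xi=B\omega,\qquad\mathbf g=(g_{v_i}(\xi_i))_{i\le m},\qquad\hat{\mathbf g}=\mathbf g/\|\mathbf g\|,\qquad z=P_{\omega^\perp}B^\top\hat{\mathbf g}.$$
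Given $\xi$, the vector $z$ is standard Gaussian in dimension $n-2$. Hence
$$\Lambda_\omega=(1+\tau^{-2})^{(n-2)/2}\,e^{-\|z\|^2/(2\tau^2)}\prod_{i=1}^m\psi_{v_i}(\xi_i)$$
is the density of a probability law $\mathbb P_\omega$ with respect to the law of $B$.

Let $\mathcal T_\omega$ be the following event, which depends only on $\xi$:
$$\#\{\text{pinned indices}\}\le(1+2\eta)n,\qquad\sum_ig_i^4\le Cm,\qquad\|\mathbf g\|^2\ge(1-\alpha^{-1/2})m\varsigma^2.$$
Let $\mathcal A_\omega$ be the event that $\mathcal T_\omega$ holds, $f(\varrho\omega)\le C$, and $\varrho\omega$ is a trap of depth $2s^2$. The constants in these two definitions are chosen large.

**Lemma 4.1 (The planted point is a trap).** We have $\mathbb P_\omega(\mathcal A_\omega)\to1$.

*Proof.* Under $\mathbb P_\omega$, the $\xi_i$ are independent with densities $\psi_{v_i}$. Given $\xi$, the restriction of $B$ to $\omega^\perp$ has the law of
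$$G-\Big(1-\frac\tau{\sqrt{1+\tau^2}}\Big)\hat{\mathbf g}\hat{\mathbf g}^\top G, \tag{15}$$
where $G$ is a standard Gaussian $m\times(n-2)$ matrix. All statements below hold w.h.p. under this law.

The densities $\psi_v$ change the expectations of $g_v^2$, $g_v^4$, $\xi^2$ and $\ell$ by $O(1/\alpha)$. The law of large numbers therefore gives $\mathcal T_\omega$ and $f(\varrho\omega)\le C$, and the set $I$ of pinned indices has $(1+\eta+o(1))n$ elements. By (15), we also have $\|A\|\le C\sqrt m$.

Let $x=\varrho\omega$. By (14), the components of $\nabla f(x)$ along $x^*$ and $\omega$ tend to zero. The remaining part has norm $\|\mathbf g\|\|z\|/m\le C\tau/\sqrt\alpha$. Thus $\|\nabla f(x)\|\le Cs$.

We claim that, for a small constant $\eta_1>0$, deleting any set of at most $\eta_1n$ rows from $A_I$ leaves a matrix with least singular value at least $c\sqrt n$. Let $I'$ be the remaining indices, so that $|I'|\ge(1+\eta/2)n$.

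On $I'$ we have $\xi_i=\pm v_i/\varrho+O(s)$, and each sign occurs at least $n/3$ times. Hence the matrix $[v_{I'}\ \xi_{I'}]$ has least singular value at least $c\sqrt n$. Project $G_{I'}$ onto the orthogonal complement of these two columns. By Fact 2.1(a), the result has least singular value at least $c\sqrt n$, except with probability $2e^{-cn}$. For small $\eta_1$, a union bound covers every $I'$.

Since $\|G_I\|\le C\sqrt n$, the claim follows for the block triangular matrix $[v_{I'}\ \xi_{I'}\ G_{I'}]$. The correction in (15), restricted to $I$, has norm at most $\|\hat{\mathbf g}_I\|\|G^\top\hat{\mathbf g}\|\le C\sqrt{n/\alpha}$. This proves the claim.

Consequently, for every $w$ with $\|w\|=s$, at least $\eta_1n$ pinned indices satisfy $|b_i|\ge cs$, where $b_i=\langle a_i,w\rangle$. Consider the Taylor remainders
$$\ell(u_i+b_i,v_i)-\ell(u_i,v_i)-g_ib_i=\int_0^{b_i}(b_i-y)\,h(u_i+y,v_i)\,dy.$$
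For a pinned index, (3) gives $h(u_i+y,v_i)\ge cs^{\delta-2}$ when $|y|\le s$. The positive part of $h$ thus contributes at least $cs^\delta/\alpha$ to the average remainder.

By (5), the negative part of $h$ subtracts at most
$$\min\{|v_i|^{2\delta-2}b_i^2,\ 4|v_i|^{2\delta-1}|b_i|\}$$
from the $i$th remainder. We use the first bound when $|v_i|\le L$. Otherwise we use the second, together with the Cauchy–Schwarz inequality. The result is
$$f(x+w)-f(x)\ge cs^\delta/\alpha-CL^2s^2-Cse^{-cL^2}.$$
Since $s^\delta/\alpha=s^2\alpha^{\eta(2-\delta)}$, the right-hand side exceeds $2s^2$ for large $\alpha$. ∎

### 4.2 Returning to the Gaussian Law

Let $W=\int\Lambda_\omega\mathbf 1_{\mathcal A_\omega}\,d\omega$, where $d\omega$ is the uniform probability measure on the sphere. Lemma 4.1 and rotational invariance give $\mathbb EW\to1$.

**Lemma 4.2 (Second moment).** For large $n$, we have $\mathbb EW^2\le C_\alpha\sqrt n$.

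*Proof.* For two directions $\omega,\omega'$, put $t=\langle\omega,\omega'\rangle$ and $r=\sqrt{1-t^2}$. The density of $t$ is at most $C\sqrt n\,r^{n-4}$. Primes refer to $\omega'$, and $\mathbb E_t$ denotes expectation over independent standard Gaussian pairs $(\xi_i,\xi_i')$ with correlation $t$.

Given $\xi,\xi'$, the coordinates of $z$ and $z'$ in the $d=n-3$ directions orthogonal to $\omega,\omega'$ form independent Gaussian pairs with correlation $q=\langle\hat{\mathbf g},\hat{\mathbf g}'\rangle$. We integrate over these pairs and discard the remaining coordinate from each exponent. This gives
$$\mathbb EW^2\le C_\alpha\sqrt n\int_{-1}^1K(t)\frac{dt}r,\qquad K(t)=\mathbb E_t\Big[\Big(\frac r\Gamma\Big)^d\,\mathbf 1_{\mathcal T}\prod_i\psi_i\psi_i'\Big],$$
where $\mathcal T=\mathcal T_\omega\cap\mathcal T_{\omega'}$, $\psi_i=\psi_{v_i}(\xi_i)$, and
$$\Gamma^2=1-\frac{q^2}{(1+\tau^2)^2}\ge\max\{1-q^2,\ \tau^2/4\}.$$
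The function $K$ is even, so it suffices to show $K(t)\le C_\alpha$ for $0\le t<1$.

Put $\bar r=\max\{r,s\}$. Given $\xi$, the variable $\xi'$ is pinned with probability at most $Cs/\bar r$. Hence $\mathbb E_t\chi_v\chi_v'\le C/\bar r$. For $t\le1/2$, the density of the pair relative to the product Gaussian law, averaged over $\pm t$, is $1+O(t^2)$ on bounded sets. As $\chi_v$ is even, we obtain
$$1\le Z_v:=\mathbb E_t\psi_v\psi_v'\le1+\frac{Ct^2}{\alpha^2\bar r}. \tag{16}$$
The lower bound follows from the Hermite expansion of $\psi_v$. Let $\mathbb Q$ be the product law with densities $\psi_i\psi_i'/Z_{v_i}$ relative to the Gaussian pairs. We distinguish three ranges of $r$.

*Case 1: $r\le\alpha^{\eta-1}$.* Let $\Theta=\max\{1,1/(\alpha\bar r)\}$, so that $\Theta\le\alpha$ and $r\Theta\le\alpha^{\eta-1}$. On $\mathcal T$,
$$\prod_i\psi_i\le\Theta^{(1+2\eta)n}\prod_{i:\,1\le|v_i|\le2}\big(1+p_0\chi_{v_i}(\xi_i)/\Theta\big).$$
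Moreover,
$$\mathbb E_t[(1+p_0\chi_v/\Theta)\psi_v']\le1+\frac{p_0}\Theta\Big(1+\frac{Cp_0}{\bar r}\Big)\le1+\frac C\alpha.$$
Therefore
$$K(t)\le(2r/\tau)^d\,\Theta^{(1+2\eta)n}e^{Cn}\le C_\alpha\big(C\alpha^{4\eta-\Sigma}\big)^n\le C_\alpha.$$

*Case 2: $\alpha^{\eta-1}<r\le r_0$*, where $r_0\le1/2$ is a small constant. The indices with $3\le|v_i|\le4$ form a fixed proportion of all indices and keep their Gaussian law under $\mathbb Q$. For such an index, the event
$$\varrho\xi_i-|v_i|\in[0,r],\qquad\varrho\xi_i'-|v_i|\in[-2r,-r]$$
has probability at least $cr$. On this event, $g_i\ge0$ and $g_i'\le-cr^{\delta-1}$. The event $\{g_i\ge1,\ g_i'\ge1\}$ has probability at least $c$.

By Fact 2.1(b), each of these two events occurs for at least $cmr$ indices, except with probability $Ce^{-cmr}$. In that case
$$\|\mathbf g'-y\mathbf g\|^2\ge cmr^{2\delta-1}\qquad\text{for all }y\in\mathbb R.$$
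Here we use the first event for $y\ge0$ and the second for $y\le0$. Since $\|\mathbf g'\|^2\le Cm$ on $\mathcal T$, it follows that $1-q^2\ge cr^{2\delta-1}$. Together with (16), this gives
$$K(t)\le e^{Cn}\Big[\big(Cr^{3/2-\delta}\big)^d+C(2/\tau)^de^{-c\alpha^\eta n}\Big].$$
We first fix $r_0$ small and then take $\alpha$ large. The right-hand side is then bounded.

*Case 3: $r>r_0$.* Let $H$ be an odd function in the Gaussian $L^2$ space, and let $H^\perp$ be its component orthogonal to linear functions. Its Hermite expansion gives
$$0\le\mathbb E_tH(\xi)H(\xi')\le t\big(\|H\|_2^2-r^2\|H^\perp\|_2^2\big).$$
Take $H=\psi_vg_v$. This function equals $g_v$ unless $1\le|v|\le2$, and in that range $\|H-g_v\|_2\le C\alpha^{-1}s^{-1/2}\le C\alpha^{-1/4}$. Since $g_v$ is not linear, $\mathbb E_v\|g_v^\perp\|_2^2\ge c$ uniformly over our range of $\varrho$. Using $Z_v\ge1$, we find a constant $c_1\in(0,1/3)$ such that
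$$0\le\frac1m\sum_i\mathbb E_{\mathbb Q}[g_ig_i']\le(1-3c_1)\varsigma^2t.$$

Put $X_i=g_ig_i'-\mathbb E_{\mathbb Q}[g_ig_i']$ and $\Xi=\frac1m\sum X_i$. On $\mathcal T$, we have $|q|\le(1-2c_1)t+C_1|\Xi|$. We claim that
$$\log(r/\Gamma)\le-c_1t^2/2+CL\,\Xi^2. \tag{17}$$
If $C_1|\Xi|\le c_1t$, then $\Gamma^2\ge r^2+c_1t^2$, which gives (17). Otherwise $|q|\le C|\Xi|$, and (17) follows from $\log r\le-t^2/2$ and $\log(1/\Gamma)\le CLq^2$.

To control $\Xi$, we use the self-normalized bound of Bercu and Touati [2]. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives, for every real $b$,
$$\mathbb E_{\mathbb Q}\exp\Big(b\sum_iX_i-\frac{b^2}2\sum_i\big(X_i^2+\mathbb E_{\mathbb Q}X_i^2\big)\Big)\le1.$$
Here $\sum\mathbb E_{\mathbb Q}(g_ig_i')^2\le\sum\|\psi_{v_i}g_{v_i}^2\|_2^2\le Cm$, and therefore $\sum X_i^2\le Cm$ on $\mathcal T$. Optimizing $b$ yields
$$\mathbb Q(\mathcal T,\ |\Xi|\ge y)\le2e^{-cmy^2}.$$
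As $\alpha/L$ is large, this implies $\mathbb E_{\mathbb Q}[e^{CnL\Xi^2}\mathbf 1_{\mathcal T}]\le C$. By (16) and (17),
$$K(t)\le C\exp\big(Cnt^2/\alpha-c_1dt^2/2\big)\le C.\qquad∎$$

**Theorem 4.3 (Exponentially many traps).** Let $1<\delta<4/3$ and $0<\eta<\Sigma/5$. There is $\alpha_0=\alpha_0(\delta,\eta)$ with the following property. For every fixed $\alpha\ge\alpha_0$, with $m=\lceil\alpha n\rceil$ and $s=\alpha^{-\kappa-\eta}$, the following assertions hold w.h.p.

(a) There are at least $\alpha^{(\Sigma-3\eta)n}$ points $x\perp x^*$, at mutual distances at least $3s$, such that $f(x)\le C$ and $f(y)\ge f(x)+s^2$ whenever $\|y-x\|=s$.

(b) $\alpha^{(\Sigma-3\eta)n}\le N\le\alpha^{(\Sigma+\eta)n}$.

*Proof.* Lemmas 4.1 and 4.2 and the Paley–Zygmund inequality give $\mathbb P(W\ge1/2)\ge c_\alpha/\sqrt n$. On $\mathcal A_\omega$,
$$\Lambda_\omega\le(2/\tau)^n\big(C/(\alpha s)\big)^{(1+2\eta)n}.$$
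Thus $W\ge1/2$ gives a lower bound on the measure of the directions for which $\mathcal A_\omega$ holds. A spherical cap of radius $3s/\varrho$ has measure at most $(Cs)^{n-2}$. Hence a maximal $3s$-separated family of the corresponding points $\varrho\omega$ has at least
$$c_\alpha\big(c\sqrt\alpha\,(\alpha s)^{1+2\eta}\big)^n\ge c_\alpha\big(c\alpha^{\Sigma-2\eta}\big)^n\ge\alpha^{(\Sigma-3\eta)n}$$
elements. Each is a trap of depth $2s^2$ at which the loss is at most $C$.

By Fact 2.1(d), w.h.p. $B$ lies within Frobenius distance $n^{1/3}$ of a matrix $\tilde B$ with $W(\tilde B)\ge1/2$. Let $\tilde u$ and $\tilde f$ correspond to $\tilde B$, and let $|\cdot|_l$ be the $L^l$-norm for the uniform probability measure on $\{1,\dots,m\}$. Uniformly for $\|y\|\le2\varrho_0+1$,
$$|u-\tilde u|_{2\delta}\le Cm^{-1/(2\delta)}n^{1/3}\to0.$$
We have $(\delta f)^{1/\delta}=|u^2-v^2|_\delta$, together with
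$$|u^2-\tilde u^2|_\delta\le|u-\tilde u|_{2\delta}\,|u+\tilde u|_{2\delta},\qquad|\tilde u|_{2\delta}^2\le|\tilde u^2-v^2|_\delta+C.$$
It follows that
$$\big|f^{1/\delta}-\tilde f^{1/\delta}\big|\le o(1)\big(1+\tilde f^{1/\delta}\big).$$
Since $s$ does not depend on $n$, every trap found above for $\tilde f$ is a trap of depth $s^2$ for $f$. This proves (a).

The closed balls of radius $s$ around these traps are disjoint and avoid $\pm x^*$. On each of them, $f$ attains its minimum in the interior. This gives the lower bound in (b), and Theorem 3.3(b) gives the upper bound. ∎

**Remark 4.4.** The experiments in [1] normalize the sensing vectors. Up to a common factor, normalization multiplies each summand of (1) by $1+o(1)$, uniformly in $i$ and w.h.p. The lower bound on $N$ therefore also holds for vectors drawn uniformly from the unit sphere.

## 5 Convergence of DEAL with Armijo Line Search

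Put $\beta=(2-\delta)/(\delta-1)$ and $\theta=2+\beta$. Fix $\bar t>0$ and $q,\sigma\in(0,1)$, independently of the data. With gradient directions, DEAL-A [1] is the iteration
$$x^{k+1}=T_{t_k}(x^k),\qquad T_t(x)=x-t\|\nabla f(x)\|^\beta\nabla f(x).$$
The step size $t_k$ is the largest of $\bar t,\bar tq,\bar tq^2,\dots$ for which $f(x^{k+1})\le f(x^k)-\sigma t_k\|\nabla f(x^k)\|^\theta$.

At a nondegenerate critical point, the derivative of $T_t$ is the identity. The stable manifold theorem used in [12] therefore gives no information. We replace it by a monotone quadratic form and keep the argument of [12] concerning preimages of null sets.

**Theorem 5.1 (Global behavior of DEAL-A).** The following assertions hold w.h.p.

(a) In the setting of Theorem 3.3(a), for Lebesgue-almost every $x^0$ the iterates converge to $x^*$ or $-x^*$. The function values eventually decrease Q-linearly, and the iterates converge R-linearly.

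(b) In the setting of Theorem 4.3, each spurious minimizer $\bar x$ has a neighborhood from which the iterates converge to $\bar x$. For $x^0\ne\bar x$ in this neighborhood, $k^{2/\beta}\big(f(x^k)-f(\bar x)\big)$ stays between two positive numbers for $k\ge1$.

The constants in these rates may depend on the data and on $x^0$.

*Proof.* We work on the event $\mathcal E$. The function $f$ is coercive, so the iterates and all trial points stay in a bounded set. On this set $\nabla f$ is $(\delta-1)$-Hölder. Since $(1+\beta)\delta=\theta$, there is $C'$ such that, for $t\le\bar t$,
$$f(T_tx^k)\le f(x^k)-(t-C't^\delta)\|\nabla f(x^k)\|^\theta.$$
The step sizes are thus bounded below, and (2) holds. It follows that $\nabla f(x^k)\to0$ and $x^{k+1}-x^k\to0$. By Lemmas 2.3 and 3.1(a), there are finitely many critical points. Hence the iterates converge to one of them.

Near $x^*$, Lemma 3.1(a) gives $\|\nabla f(x)\|\ge c\|x-x^*\|^{\delta-1}$ and $f(x)\ge c\|x-x^*\|^\delta$. Also, $f(x)=O(\|x-x^*\|^\delta)$ by (1). Thus the KL inequality holds with exponent $1/\theta$, and (2) gives the linear rates in (a). The same applies at $-x^*$.

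Let $\bar x$ be any other critical point. Put $H=\nabla^2f(\bar x)$, which is invertible, and $Q(w)=w^\top Hw$. Since $\beta>0$, the step $\bar t$ is accepted near $\bar x$.

The derivative of $y\mapsto\|y\|^\beta y$ lies between $\|y\|^\beta I$ and $(1+\beta)\|y\|^\beta I$. For $x,x'$ near $\bar x$ and $w=x-x'$, it follows that
$$T_{\bar t}x-T_{\bar t}x'=w-\bar tP\big(Hw+o(\|w\|)\big),\qquad bI\preceq P\preceq(1+\beta)bI.$$
Here $b=o(1)$ is the average of $\|y\|^\beta$ over the segment from $\nabla f(x')$ to $\nabla f(x)$. In a sufficiently small neighborhood $U$ of $\bar x$, we obtain
$$\bar tb\|Hw\|^2\le Q(w)-Q(T_{\bar t}x-T_{\bar t}x')\le3(1+\beta)\bar tb\|Hw\|^2. \tag{18}$$

If $H\succ0$, take $x'=\bar x$ and put $Q_k=Q(x^k-\bar x)$. By (18), small sublevel sets of $Q(\cdot-\bar x)$ are invariant, and $Q_k-Q_{k+1}$ is comparable to $Q_k^{1+\beta/2}$. Thus $Q_k$ is comparable to $k^{-2/\beta}$, which proves (b).

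In case (a), $H$ has a negative eigenvalue, with eigenvector $e$. Consider the Borel set of points whose orbits stay in $U$ and converge to $\bar x$. By (18), the difference $w$ of two such points cannot satisfy $Q(w)<0$. The set therefore meets each line parallel to $e$ at most once, so it is null.

It remains to show that preimages of null sets under the maps $T_{\bar tq^j}$ are null. Remove the critical points from each open cell cut out by the kinks. On each resulting connected set, $T_t$ is analytic. At a fixed point of this set, $\det DT_t$ is a polynomial in $t$ that equals one at $t=0$. Hence, apart from finitely many $t$, the map $T_t$ is a local diffeomorphism outside a null set.

Replacing $A$ by $rA$ replaces $T_t$ by $T_{tr^{2\delta(1+\beta)}}$. The Frobenius norm of $A$ has a density and is independent of the normalized matrix. Almost surely, none of the countably many values $\bar tq^j$ is therefore exceptional. The initial points attracted to $\bar x$ then lie in a countable union of null sets, which proves (a). ∎

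The KL exponent at a nondegenerate minimizer is $1/2$. The upper bound $k^{-1/(\theta/2-1)}=k^{-2/\beta}$ of [1, Theorem 3.2] is thus attained at every spurious minimizer.

## 6 Concluding Remarks

The local KL analysis of (1) treats all exponents $1<\delta<2$ alike. With a sufficiently large linear number of real noiseless Gaussian measurements, it extends to almost every initial point when $\delta>4/3$. When $\delta<4/3$, the extension fails at every sufficiently large fixed ratio $m/n$, and the exponential growth rate of the number of traps tends to infinity with that ratio.

Three questions remain open. At $\delta=4/3$ we prove only the upper bound of Theorem 3.3(b). We give no numerical value for $\alpha_0$. Finally, Theorem 5.1 bounds neither the time needed to enter the linear regime nor the probability that a random initial point is captured by a trap.

## Appendix

**Proof of Lemma 2.2.** By (5), the matrices $h\,aa^\top$ are bounded in $L^p$ for $1<p<\kappa$, locally uniformly in $x\ne\pm x^*$. Their expectation is therefore continuous. Fubini's theorem along segments identifies it with $\nabla^2F$. The block form holds because $h$ depends only on the first two coordinates of $a$. Gaussian integration by parts gives $\Phi_\varrho=\varrho\mu$.

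To locate the critical points, we adapt the spectral argument of [7] and work in $\mathbb R^2$. Put $X=xx^\top-x^*x^{*\top}$ and
$$M=\mathbb E\big[\operatorname{sign}(a^\top Xa)\,|a^\top Xa|^{\delta-1}aa^\top\big].$$
Then $\nabla\Phi=2Mx$ and $\operatorname{tr}(MX)=\delta\Phi$, and $M$ is diagonal in an eigenbasis of $X$. At a critical point other than $0,\pm x^*$, the kernel of $M$ is therefore the line through $x$, and $x$ is an eigenvector of $X$. Since $Xx=\|x\|^2x-tx^*$, either $t=0$ or $\varrho=0$.

On the axis $\varrho=0$, we have $\Phi=c|t^2-1|^\delta$. On the axis $t=0$, we have $\Phi=\Psi(\varrho^2,1)$, where
$$\Psi(l_1,l_2)=\tfrac1\delta\,\mathbb E|l_1\xi_1^2-l_2\xi_2^2|^\delta$$
for independent standard normal $\xi_1,\xi_2$. The function $\Psi(\cdot,1)$ is strictly convex, coercive and decreasing at zero. It thus has a unique minimizer $\varrho_0^2>0$, which gives the stated signs of $\Phi_\varrho$.

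At $(\varrho_0^2,1)$ we have $\partial_1\Psi=0$, so Euler's identity gives $\partial_2\Psi=\delta\Psi>0$. On the circle $\|x\|=\varrho_0$, the eigenvalues of $X$ are $\varrho_0^2-\varepsilon$ and $-(1-\varepsilon)$, where $\varepsilon=t^2/(1+\varrho_0^2)+O(t^4)$. Hence $\Phi_{tt}(0,\varrho_0)<0$. Finally, $\mu(0,0)=-2\mathbb E|v|^{2\delta-2}<0$. ∎

**Proof of Lemma 2.3.** Condition on the directions $\hat a_i=a_i/\|a_i\|$. Almost surely, any $n$ of them are linearly independent and none is orthogonal to $x^*$. If $f(x)=0$, then at least $n$ of them are orthogonal to the same one of $x\pm x^*$, so $x=\pm x^*$. The origin lies off the kinks and has a negative definite Hessian.

The weights $w_i=\|a_i\|^{2\delta}$ have a joint density and do not affect the kinks. On each relatively open cell of the arrangement of kinks, with $0,\pm x^*$ removed, the map
$$(x,w)\mapsto\nabla f(x)=\frac1m\sum_iw_i\,g\big(\langle\hat a_i,x\rangle,\langle\hat a_i,x^*\rangle\big)\hat a_i$$
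is smooth. At most $3(n-1)$ of the coefficients $g$ vanish, so its derivative in $w$ is onto. By parametric transversality [9], for almost every $w$, zero is a regular value of the restriction of $\nabla f$ to each cell. Cells of dimension less than $n$ then contain no zeros, and the zeros in the open cells are nondegenerate. ∎

**Proof of Lemma 2.4.** We may assume $M^2/\alpha\le b^2\le M^2$. To treat both averages at once, replace $a$ by $\tilde a=(1,a)$. For a unit vector $w$ and $j\ge2$, Hölder's inequality with exponents $L/(L-1)$ and $L$ gives
$$\mathbb E\big[|\varphi|^j\langle\tilde a,w\rangle^{2j}\big]\le M^j(b^2/M^2)^{1-1/L}(CjL)^j\le j!\,b^2M^{j-2}(C'L)^j.$$
Take a net of $X$ with mesh $\alpha^{-C_1}$, where $C_1$ is large, and a $1/4$-net of unit vectors $w$. There are at most $e^{CnL}$ pairs. Fact 2.1(b), with $t$ a large multiple of $nL$, proves the operator norm estimate at all points of the first net.

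Now let $x$ be within $\alpha^{-C_1}$ of a net point $x'$. By (6), at most $n$ indices satisfy $|u_i-u_i'|>2\alpha^{1/2-C_1}$. Again by (6), they change the empirical matrix by $\lesssim M/\alpha$. For large $C_1$, the Hölder condition bounds the change caused by the other indices by $C/\alpha$. It gives the same bound for the change in the expectation. ∎
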